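# The Limits of Pruning and Learning DNN Partitions in Multi-Hop Edge Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collaborative edge inference spreads the layers of a deep neural network (DNN) over the nodes of a path whose speeds may be unknown. Huang, Zhang and Xu prune the possible layer assignments and learn among the survivors with a linear bandit algorithm. We determine how far both steps can be improved. Any DNN can be merged into $K$ super-layers at a cost of $O(K^{-2})$ in delay on every path. On $N$ hops this leaves at most $\binom{N+K}{K}$ assignments, and in the worst case no set of that size does better by more than a constant factor. The same constructions yield tight regret bounds. If late tasks have no value, the minimax regret on a path with a fixed number $N$ of hops is $\Theta(T^{(N+2)/(N+4)})$. Regret $\tilde O(T^{3/4})$ is therefore possible exactly when $N\le4$. For the original linear reward, with attacks and switching costs on $G$ paths having $n$ hops in total, the minimax regret is $\tilde\Theta(G^{1/3}T^{2/3}+n^{2/5}T^{3/5})$.

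## 1 Introduction

Mobile applications increasingly depend on DNNs that a phone or sensor cannot evaluate quickly. Collaborative edge inference lets the device, a few relays and an edge server each run some consecutive layers. A good partition balances the speed of the nodes against the cost of moving intermediate data between them.

Huang, Zhang and Xu [1] study this problem when speeds are unknown, paths can be attacked, and changing paths is costly. They show that optimal splitting points have non-increasing data sizes, which shrinks the decision space. They then propose the algorithm B-EXPUCB and state a regret bound of $O(T^{3/4}\sqrt{\log T})$ over $T$ tasks.

Their work raises three questions. **First**, how small can the decision space be made before anything is known about the network? **Second**, their reward is the deadline minus the delay, even for a late task. What happens if a late task is simply worthless? **Third**, is learning a partition as hard as a general linear bandit of the same dimension?

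Our contributions are as follows.

- We find the limits of pruning. For exact optimality, the splitting points needed are precisely the vertices of a convex hull (Proposition 1). The best worst-case error with $\binom{N+K}{K}$ assignments is $\Theta(K^{-2})$, uniformly in $N$ and $K$ (Theorem 1).
- We determine the single-path minimax regret under a hard deadline up to absolute constants, for all $N$ and $T$ (Theorem 2). The exponent rises with every hop, and $\log_2T$ hops already give regret $\Theta(T/\log^2T)$.
- We determine the minimax regret for the reward of [1] up to logarithmic factors (Theorem 3). On one path it is $\min\{N^{2/5}T^{3/5},N\sqrt T\}$, which beats the general linear bandit rate when $T\ll N^6$.

**Table I. Comparison with earlier results**

| Problem | Earlier result | This paper |
|---|---|---|
| Exact pruning | Non-increasing data sizes [1] | Hull vertices, optimal |
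| Pruning to $\binom{N+K}{K}$ assignments | None known to us | Error $\Theta(K^{-2})$ |
| Hard deadline, one path, fixed $N$ | None known to us | $\Theta(T^{(N+2)/(N+4)})$ |
| Linear reward, one path | $\tilde O(N\sqrt T)$ [8] | $\tilde\Theta(\min\{N^{2/5}T^{3/5},N\sqrt T\})$ |
| Linear reward, attacks, switching | $\tilde O(T^{3/4})$, stated in [1] | $\tilde\Theta(G^{1/3}T^{2/3}+n^{2/5}T^{3/5})$ |

## 2 Related Work

**Collaborative Edge Inference.** Partitioning between two devices has been studied offline [2] and online [3], and under attacks in [4]. When speeds are known, multi-hop partitions can be computed by linear or dynamic programming [5], [6]. The closest work is [1], whose delay model we adopt. Our approximation arguments adapt the classical fact that a convex curve can be approximated by $K$ segments with error $O(K^{-2})$; see Rote [7].

**Multi-armed Bandits.** Linear bandits in dimension $h$ have minimax regret $\tilde\Theta(h\sqrt T)$ [8], [9]. Clipping a linear reward at zero makes learning on a ball exponentially hard, because a rewarding cap can be hidden [10], [11]. We use that hiding argument. The new step is to realize it with DNNs and paths, and to show that the resulting bound is sharp. The exponent $(N+2)/(N+4)$ is also that of twice-differentiable bandits in dimension $N$ [12]. Our lower bound for linear rewards charges informative actions to the regret, an idea also used in [13].

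With switching costs, $G$-armed adversarial bandits have regret $\tilde\Theta(G^{1/3}T^{2/3})$ [14], and Gan [15] has determined the logarithmic factor. This term of our bounds is inherited from them. Our algorithm combines three known tools: blocking [16], exponential weights with optimal-design exploration [17], and a bonus for rarely selected base learners [18].

## 3 System Model

### 3.1 Problem Formulation

A DNN has layers $1,\dots,L$ with workloads $c_l>0$, input size $s_0$ and output sizes $s_1,\dots,s_L$. As in [1], the final output is smallest, so $0\le s_L\le s_l$. Put $u_l=s_{l-1}-s_l$.

An $N$-hop path has nodes $0,\dots,N$. Let $q_v>0$ be the reciprocal of the speed of node $v$. Let $z_v$ be the sum of the reciprocal link rates from node $0$ to node $v$, so that $0=z_0<\dots<z_N$.

An *assignment* is a non-decreasing map $f$ from layers to nodes. Its delay is

$$
\begin{aligned}
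d(f)&=\sum_l c_lq_{f(l)}+s_0z_{f(1)}+\sum_{l<L}s_l\,(z_{f(l+1)}-z_{f(l)})+s_L(z_N-z_{f(L)})\\
&=s_Lz_N+\sum_l\big(c_lq_{f(l)}+u_lz_{f(l)}\big).
\end{aligned}\tag{1}
$$

Write $d^*=\min_fd(f)$. A DNN with $K$ layers has $M(N,K):=\binom{N+K}{K}$ assignments.

We assume throughout that

$$\textstyle\sum_lc_l\le1,\qquad s_l\le1,\qquad q_v\le1,\qquad z_N\le1.\tag{2}$$

Hence $d(f)\le2$. If no assignment takes more than one time unit, (2) holds after a choice of units for work and data. The norm assumptions of [1] also bound all delays.

There are $G$ paths, with $N_1,\dots,N_G$ hops and unknown speeds. For each task $t=1,\dots,T$, the learner sees a DNN, chooses a path $g^t$ and an assignment $f^t$, and observes only

$$r^t=a^t(g^t)\big(\rho(D-d^t_{g^t}(f^t))+\xi^t\big).$$

Here $D\in[0,2]$ is the deadline, the noise $\xi^t$ is conditionally 1-sub-Gaussian, and $a^t(g)\in\{0,1\}$ vanishes when path $g$ is attacked. Tasks and attacks are fixed in advance. We consider two rewards.

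- **Linear reward:** $\rho(y)=y$, as in [1].
- **Hard deadline:** $\rho(y)=\max\{y,0\}$. This variant is not analyzed in [1].

**Objective.** Each change of path costs 1, as in the experiments of [1]. The regret is

$$\max_g\sum_ta^t(g)\max_f\rho\big(D-d^t_g(f)\big)-\mathbb E\sum_tr^t+\mathbb E\sum_{t\ge2}\mathbf 1\{g^t\ne g^{t-1}\}.$$

The minimax regret takes the worst case over DNNs of any depth, speeds, deadlines, attacks and noise. Tildes hide powers of $\log T$.

## 4 Structural Limits of Layer Assignment

We first ask which assignments can be discarded at no loss. Consider the lower convex hull of the points $(c_1+\dots+c_l,\,s_l)$, $0\le l\le L$. Each of its $H$ edges spans a group of layers. Let $\bar c_j>0$ be the total workload of edge $j$ and $\bar u_j\ge0$ its total data reduction. Define its *weight* and *direction* by

$$\mu_j=\bar c_j+\bar u_j,\qquad\phi_j=\bar u_j/\mu_j.$$

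Then $\sum_j\mu_j\le2$ and $1>\phi_1>\dots>\phi_H\ge0$. For a path, put

$$F_v(\phi)=(1-\phi)q_v+\phi z_v,\qquad F=\min_vF_v.$$

Running edge $j$ on node $v$ contributes $\mu_jF_v(\phi_j)$ to (1). The function $F$ is concave on $[0,1]$, with slopes in $[-1,1]$.

We use the following monotonicity property several times.

**(M)** If $\phi<\phi'$, and $v,v'$ minimize $F_v(\phi)$ and $F_v(\phi')$ over the same set of nodes, then $v'\le v$.

This is immediate if $\phi'=1$. Otherwise, divide the two optimality inequalities by $1-\phi$ and $1-\phi'$ and add them. The result is $\big(\frac{\phi'}{1-\phi'}-\frac{\phi}{1-\phi}\big)(z_{v'}-z_v)\le0$.

**Proposition 1.** *On every path,*
$$d^*=s_Lz_N+\sum_{j=1}^H\mu_jF(\phi_j),$$
*and some optimal assignment splits only at hull vertices. Conversely, each of the $M(N,H)$ assignments that split only at hull vertices is the unique optimum on some $N$-hop path.*

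*Proof.* Lower every $s_l$ to the hull. By the first line of (1), no delay increases. A layer $l$ on edge $j$ now contributes $(c_l/\bar c_j)\mu_jF_{f(l)}(\phi_j)$, so the formula is a lower bound on every delay. Sending each edge $j$ to a minimizer of $F_v(\phi_j)$ attains it, and this is a valid assignment by (M).

For the converse, let the given assignment use nodes $v_1<\dots<v_k$. Choose $\alpha_i$ strictly between the ratios $\bar u_j/\bar c_j$ of the last edge on $v_i$ and the first edge on $v_{i+1}$. Set
$$z_v=v/N,\qquad q_{v_k}=1,\qquad q_{v_i}=q_{v_{i+1}}+\alpha_i(z_{v_{i+1}}-z_{v_i}).$$
An edge is cheaper on $v_i$ than on $v_{i+1}$ if its ratio exceeds $\alpha_i$, and more expensive if its ratio is below $\alpha_i$. Make $q_v$ very large on unused nodes. Each edge then has its prescribed node as its unique minimizer, so the lower bound is strict for every other assignment. Finally, scale $q$ and $z$ by a common factor to satisfy (2). ∎

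For example, if $c_l=1/L$ and $s_l=1-(l/L)^2$, the rule of [1] keeps all $L-1$ splitting points, while Proposition 1 keeps none. Any further pruning must lose something. The next theorem says how much.

**Theorem 1.** *There is an absolute constant $c_*>0$ such that the following hold for all $N,K\ge1$.*

*(a) The layers of any DNN can be merged into at most $K$ super-layers so that $d^*$ increases by at most $2/K^2$ on every path. At most $M(N,K)$ assignments remain.*

*(b) There is a DNN with $O(K)$ layers such that, for every set of at most $M(N,K)$ assignments, some $N$-hop path has $d(f)\ge d^*+c_*/K^2$ for all $f$ in the set.*

Part (b) covers arbitrary sets of assignments, whether or not they come from merging layers.

*Proof of (a).* Scan the hull edges in order and group them into runs. Extend the current run as long as its total weight $\mu$ and the length $\ell$ of its interval of directions satisfy $\mu\ell\le4/K^2$.

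Suppose this produces $k\ge2$ runs. Adding the next edge to each of the first $k-1$ runs gives weights $\mu'$ and lengths $\ell'$ with $\mu'\ell'>4/K^2$, $\sum\mu'\le4$ and $\sum\ell'\le1$. By Cauchy–Schwarz,
$$2(k-1)/K<\textstyle\sum\sqrt{\mu'\ell'}\le2,$$
so $k\le K$.

Send each run to a minimizer of $F_v(\bar\phi)$, where $\bar\phi$ is its weighted mean direction. This is valid by (M). The run loses $\mu F(\bar\phi)-\sum\mu_jF(\phi_j)$ relative to the optimum.

Let $\sigma$ be the drop in the slope of $F$ inside the run's interval. There $F$ lies above its chord and exceeds it by at most $\ell\sigma/4$. The loss is therefore at most $\mu\ell\sigma/4\le\sigma/K^2$. The intervals are disjoint, so the drops sum to at most 2. ∎

For part (b) we construct two families of paths. Both use the *parabolic DNN* $\mathsf P_L$, given by $c_l=1/L$ and $s_l=\frac12(1-l/L)^2$.

**Hidden splitting points.** Given $0<\omega_1<\dots<\omega_N<1$, set
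$$z_v=\frac vN,\qquad q_N=\frac{\|\omega\|^2}{2N},\qquad q_{i-1}=q_i+\frac{1-\omega_i}N.$$
The largest $q_v$ is $q_0=\frac12+\frac1{2N}\sum_i(1-\omega_i)^2$, so (2) holds. Let $y_i$ be the fraction of layers that $f$ runs before link $i$. Then

$$d(f)=q_N+\frac1N\sum_i\Big[(1-\omega_i)y_i+\tfrac12(1-y_i)^2\Big]=\frac12+\frac{\|y-\omega\|^2}{2N}.\tag{3}$$

**Hidden fast nodes.** Take an integer $1\le J\le(N+1)/4$, a number $0<\delta\le1/(8J^2)$, and the DNN $\mathsf P_J$. Its layers have $u_j=\lambda_j/J$, where $\lambda_j=1-(j-\frac12)/J$.

Split the nodes into consecutive clusters $V_1,\dots,V_J$, each with at least $m=\lfloor(N+1)/J\rfloor\ge4$ nodes. Fix $U_i\subseteq V_i$ with $|U_i|=m$. Put $\zeta_i=(i-1)/J$, and choose increasing values $z_v\in[\zeta_i,\zeta_i+\frac1{4J}]$ for $v\in V_i$, with $z_0=0$.

Cluster $i$ has either one fast node $\omega_i\in U_i$ or none, written $\omega_i=\varnothing$. For $v\in V_i$, set
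$$q_v=\tfrac12+\tfrac12\lambda_i^2-\lambda_i(z_v-\zeta_i)-\delta\,\mathbf 1\{v=\omega_i\}.$$
Since $\frac1{2J}\le\lambda_i\le1$, we have $q_v\in[\frac38,1]$.

Let $\chi_j=\frac12+\frac12\lambda_j^2+\lambda_j\zeta_j$ and $\Delta=(i-j)/J$. Layer $j$ on node $v\in V_i$ contributes
$$\frac{q_v+\lambda_jz_v}J=\frac1J\Big[\chi_j+\tfrac12\Delta^2+\Delta(z_v-\zeta_i)-\delta\,\mathbf 1\{v=\omega_i\}\Big].$$
For $i\ne j$, the last three terms in the bracket total at least $(\frac12-\frac14-\frac18)\Delta^2$. Hence it is optimal to run layer $j$ in $V_j$, on $\omega_j$ if that node exists. In particular, $d^*$ depends on $\omega$ only through the number of fast nodes. Writing $i_f(j)$ for the cluster of $f(j)$, we obtain

$$d(f)-d^*\ge\frac1J\sum_j\left[\frac{(i_f(j)-j)^2}{8J^2}+\delta\,\mathbf 1\{\omega_j\ne\varnothing,\ f(j)\ne\omega_j\}\right].\tag{4}$$

The first family handles short paths and the second handles long ones.

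**Lemma 1.** *For all $N,K\ge1$ there are a DNN with $O(K)$ layers, numbers $\varepsilon\in[2c_*/K^2,\,1/K^2]$ and $d_0\in[0,2-\varepsilon]$, and a random $N$-hop path such that:*

1. *$d_0\le d^*\le d_0+\varepsilon/2$ always;*
2. *$\Pr[d(f)<d_0+\varepsilon]\le\dfrac1{8M(N,K)}$ for every fixed assignment $f$.*

*Proof.* **Case 1: $N<128K$.** Use hidden splitting points with $\omega$ uniform, so that its density is $N!$. Take
$$L=24(N+K),\qquad d_0=\tfrac12,\qquad\varepsilon=\frac1{256\pi e\,(N+K)^2}.$$
Rounding $\omega$ to the nearest multiples of $1/L$ preserves its order and so defines an assignment. By (3), $d_0\le d^*\le d_0+1/(8L^2)\le d_0+\varepsilon/2$.

The event $d(f)<d_0+\varepsilon$ confines $\omega$ to a ball of radius $\sqrt{2N\varepsilon}$. A ball of radius $r$ in $\mathbb R^N$ has volume at most $(2\pi er^2/N)^{N/2}$. The probability is thus at most
$$N!\,(4\pi e\varepsilon)^{N/2}=\frac{N!}{8^N(N+K)^N}\le\frac1{8M(N,K)}.$$

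**Case 2: $N\ge128K$.** Use hidden fast nodes with $J=16K$ and $\delta=1/(8J^2)$, so that $m\ge8$. Draw the $\omega_j\in U_j$ independently and uniformly. Let $d_0$ be the constant value of $d^*$, and let $\varepsilon=\delta/4$.

By (4), $d(f)<d_0+\varepsilon$ requires $f(j)=\omega_j$ for more than $3J/4$ indices. This has probability at most $2^Jm^{-3J/4}\le m^{-4K}$. Since $N<16K(m+1)$ and $m\ge8$,
$$8M(N,K)\le\big(8e(1+N/K)\big)^K\le\big(8e(16m+17)\big)^K\le m^{4K}.$$

In both cases $\varepsilon K^2$ lies between a positive absolute constant and 1. ∎

*Proof of Theorem 1(b).* Draw the path from Lemma 1. By a union bound, with probability at least $7/8$ every assignment in the set has delay at least $d_0+\varepsilon\ge d^*+\varepsilon/2$. ∎

## 5 Limits of Learning Under Incomplete Information

### 5.1 Assignment Rules

The DNN may change from task to task, so the learner needs decisions that apply to every DNN. A *rule* is a non-increasing map $\pi:\{0,\dots,T\}\to\{0,\dots,N\}$. It sends a hull edge with direction $\phi$ to node $\pi(\lfloor T\phi\rfloor)$, which always gives a valid assignment.

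Let $\Pi(J)$ be the set of rules taking at most $2J$ values. A rule is determined by the starting points and values of its steps, so
$$\log|\Pi(J)|\le2J\log\big((T+1)(N+1)\big).$$

**Lemma 2.** *For every path, some rule in $\Pi(J)$ has delay at most $d^*+4/J^2+4/T$ on all DNNs simultaneously. If $J\ge N$, the term $4/J^2$ can be dropped.*

### 5.2 Nested Exponential Weights Algorithm

For each path $g$, the algorithm takes a finite set $\Pi_g$ of policies that map DNNs to assignments. It also takes known features $x^t(\pi)\in\mathbb R^{h_g}$. The mean reward $\bar r^t(g,\pi)$ must be a linear function of $x^t(\pi)$, though this unknown function may depend on $g$ and $t$.

By the Kiefer–Wolfowitz theorem [19, Theorem 21.1], there is a distribution $\nu^t$ on $\Pi_g$ whose feature second-moment matrix $\Sigma_\nu$ has the span of the features as its range and satisfies $x^t(\pi)^\top\Sigma_\nu^+x^t(\pi)\le h_g$ for all $\pi$. Here $+$ denotes the pseudoinverse.

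Mean rewards lie in $[-2,2]$ and the noise is sub-Gaussian. Hence an absolute constant $C_0$ bounds the expectation of $(r^t)^2e^{|r^t|}$, given the past and the current decision.

Put $A=C_0+4$, $h=\sum_gh_g$ and $\Lambda=\max\{1,\max_g\log|\Pi_g|\}$. Use block length $B=\lceil(T/G)^{1/3}\rceil$ if $G\ge2$, and $B=1$ otherwise. Set
$$\eta=\sqrt{\frac{\Lambda}{hT}},\qquad\eta'=\sqrt{\frac{B\log(2G)}{GT}},\qquad\beta=2\eta h+\eta'G.$$

**Algorithm 1.** If $\beta>1/2$, use any fixed path and policy. Otherwise, for each block $i$ of $B$ tasks (the last may be shorter):

1. **Path selection.** Let $Q_i(g)\propto\exp\big(\eta'\sum_{k<i}\hat R_k(g)\big)$ and $P_i(g)=(1-\beta)Q_i(g)+2\eta h_g+\eta'$. Draw $g\sim P_i$ for the whole block and put $\gamma=\eta h_g/P_i(g)$.
2. **Policy selection.** For each task $t$ in the block, let $w^t(\pi)\propto\exp\big(\eta\sum_{s<t}\hat r_g^s(\pi)\big)$. Play $\pi^t\sim(1-\gamma)w^t+\gamma\nu^t$, and let $\Sigma$ be the feature second-moment matrix of this mixture. Set
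$$\hat r_g^t(\pi)=\frac{x^t(\pi)^\top\Sigma^+x^t(\pi^t)\,r^t}{P_i(g)},$$
and set $\hat r^t_{g'}=0$ for $g'\ne g$.
3. **Score update.** For every path $g'$, set
$$\hat R_i(g')=\frac1{BP_i(g')}\sum_{t\in\text{block }i}\big(\mathbf 1\{g^t=g'\}\,r^t+A\eta h_{g'}\big).$$

The bonus $A\eta h_{g'}$ compensates a path for the learning it misses while it is rarely selected.

### 5.3 Regret Analysis

The proofs for Section 5 are in the Appendix.

**Lemma 3.** *For $G\le T$, the regret of Algorithm 1 against any fixed path and policy, including switching costs, is*
$$O\Big(\sqrt{h\Lambda T}+G^{1/3}T^{2/3}\sqrt{\log G}\Big).$$

**Theorem 2 (hard deadline).** *Let $\kappa$ be the least positive integer with $\kappa^4M(N,\kappa)\ge T$.*

*(a) For one $N$-hop path, one repeated DNN, no attacks and i.i.d. noise, the minimax regret is $\Theta(T/\kappa^2)$, with absolute constants. It is therefore $\Theta(T^{(N+2)/(N+4)})$ for fixed $N$, and $\Theta(T/\log^2T)$ for $N=\lceil\log_2T\rceil$.*

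*(b) Fix $G\ge2$ and $N$. For $G$ paths of $N$ hops, with arbitrary tasks and attacks, the minimax regret is*
$$\tilde\Theta\big(T^{\max\{2/3,\ (N+2)/(N+4)\}}\big).$$

*(c) Even without noise, the minimax regret in the setting of (a) is $\Omega(T^{1-2/N})$ for fixed $N$.*

Under a hard deadline, learning the partition thus costs more than attacks and switching from three hops on. From five hops on, no algorithm achieves $\tilde O(T^{3/4})$.

**Theorem 3 (linear reward).**

*(a) For one path with $3\le N\le T$ hops, the minimax regret is*
$$\tilde\Theta\big(\min\{N^{2/5}T^{3/5},\ N\sqrt T\}\big).$$
*The lower bound loses no logarithmic factor, and it uses one DNN and no attacks.*

*(b) Let $G\ge2$ and $2G\le n\le T$. Over networks with $G$ paths and $\sum_gN_g=n$, the minimax regret is*
$$\tilde\Theta\big(G^{1/3}T^{2/3}+n^{2/5}T^{3/5}\big).$$

**Remark.** We do not rely on Theorem 1 of [1], whose bound cannot hold with the stated block length $T^{2/3}$. Take two paths with the same constant reward, and attacks that are constant on each block. The learner then plays a two-armed bandit with binary rewards for $T^{1/3}$ rounds, and must lose $\Omega(T^{1/6})$ blocks [20]. Its regret is $\Omega(T^{5/6})$. Theorem 3(b) shows that a different algorithm does meet and improve the stated total regret.

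## 6 Conclusion

We determined how far the set of layer assignments can be pruned and how quickly a good assignment can be learned. The convex structure of the delay makes learning easier than a general linear bandit on long paths. Under a hard deadline, however, searching the pruned set as unrelated arms is already optimal in the worst case.

The results have three limitations. The partition lower bounds use DNNs whose depth may grow with $T$, for example as $T^{1/(N+4)}$ in Theorem 2(a). Algorithm 1 enumerates its policies, and we make no claim about its running time. Finally, Theorem 3(b) is tight for the worst division of the $n$ hops among the paths, and the exact rate for many paths of equal length remains open.

## Appendix

### Proof of Lemma 2

For $i=1,\dots,J-1$, cut $[0,1]$ at $i/J$, and also at a point where the slope of $F$ passes $1-2i/J$, if there is one. This gives fewer than $2J$ intervals. Each has length at most $1/J$, and the slope of $F$ varies by at most $2/J$ in its interior.

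For each interval, choose a node whose line $F_v$ agrees with $F$ on a subinterval. The chosen set $S$ satisfies $\min_{v\in S}F_v\le F+2/J^2$.

Let $\pi(i)$ minimize $F_v(i/T)$ over $S$. By (M), $\pi\in\Pi(J)$. Since $F$ and all $F_v$ are 1-Lipschitz,
$$F_{\pi(\lfloor T\phi\rfloor)}(\phi)\le F(\phi)+2/J^2+2/T.$$
Sum over the hull edges, using Proposition 1 and $\sum_j\mu_j\le2$. If $J\ge N$, take $S$ to be all nodes instead. ∎

### Proof of Lemma 3

If $\beta>1/2$, the claimed bound is $\Omega(T)$, while a fixed decision has regret at most $4T$. So assume $\beta\le1/2$.

For real vectors $y^t$ on a finite set $\mathcal A$, weights $w^t\propto\exp(\eta\sum_{s<t}y^s)$, and any $a\in\mathcal A$,

$$\sum_ty^t(a)\le\frac{\log|\mathcal A|}\eta+\sum_t\Big\langle w^t,\ y^t+\frac\eta2(y^t)^2e^{\eta|y^t|}\Big\rangle,\tag{5}$$

with operations taken coordinatewise. This follows by telescoping the logarithm of the total weight, using $\log x\le x-1$ and $e^x\le1+x+\frac12x^2e^{|x|}$.

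**Within a path.** Fix $g$. Consider a task $t$ in block $i$, condition on the past and on $g^t=g$, and write $P=P_i(g)$.

We have $\gamma\le1/2$ and $\Sigma\succeq\gamma\Sigma_\nu$. Thus $|x^\top\Sigma^+x'|\le h_g/\gamma$ for any two features, and $\eta|\hat r_g^t(\pi)|\le|r^t|$. Linearity gives $\mathbb E\,\hat r_g^t(\pi)=\bar r^t(g,\pi)/P$. Moreover,
$$\mathbb E\big\langle w^t,(\hat r_g^t)^2e^{\eta|\hat r_g^t|}\big\rangle\le\frac{C_0}{P^2}\sum_\pi w^t(\pi)\,x^t(\pi)^\top\Sigma^+x^t(\pi)\le\frac{2C_0h_g}{P^2},$$
because $w^t$ is at most twice the sampling distribution. Finally, $\langle w^t,\bar r^t(g,\cdot)\rangle\le\mathbb E\,r^t+4\gamma$.

Apply (5) to $\hat r_g^t$ and take expectations. The means $\bar r^t$ are deterministic, and path $g$ is selected in block $i$ with probability $P_i(g)$. For every $\pi\in\Pi_g$ we get

$$\sum_t\bar r^t(g,\pi)\le\frac\Lambda\eta+B\,\mathbb E\sum_i\hat R_i(g).\tag{6}$$

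**Across paths.** Let $Y_i=B^{-1}\sum_{t\in\text{block }i}r^t$. Given the earlier blocks and the selected path, $|\mathbb EY_i|\le2$, and convexity gives $\mathbb E\,Y_i^2e^{|Y_i|}\le C_0$. Since $P_i(g)\ge2\eta h_g+\eta'$,
$$|\hat R_i(g)|\le\frac{\mathbf 1\{g\text{ selected}\}\,|Y_i|}{P_i(g)}+\frac A2,\qquad\eta'|\hat R_i(g)|\le|Y_i|+A.$$
Using $Q_i\le2P_i$ and $\|Q_i-P_i\|_1\le2\beta$, we obtain
$$\mathbb E\big\langle Q_i,\hat R_i^2e^{\eta'|\hat R_i|}\big\rangle=O(G),\qquad\mathbb E\langle Q_i,\hat R_i\rangle\le\mathbb EY_i+4\beta+2A\eta h.$$

Apply (5) with rate $\eta'$ to the at most $2T/B$ blocks, and substitute in (6):
$$\sum_t\bar r^t(g,\pi)-\mathbb E\sum_tr^t\le\frac\Lambda\eta+\frac{B\log G}{\eta'}+O\big((\eta h+\eta'G)T\big).$$
The right side is $O\big(\sqrt{h\Lambda T}+\sqrt{BGT\log(2G)}\big)$. There are at most $T/B$ switches, and none if $G=1$. Substituting $B$ completes the proof. ∎

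### Proof of Theorem 2

**Upper bound in (a).** If $\kappa=1$, the trivial bound $2T$ suffices. Otherwise let $K=\kappa-1\ge\kappa/2$, so that $M:=M(N,K)<T/K^4$.

Run the MOSS algorithm on the at most $M$ assignments of Theorem 1(a). On $M$ arms with 1-sub-Gaussian noise, its regret is at most $39\sqrt{MT}$ plus the sum of the gaps [19, Theorem 9.1]. This is $O(T/K^2)$. Since $\rho$ is non-decreasing and 1-Lipschitz, merging the layers costs at most a further $2T/K^2$.

**Lower bound in (a).** Apply Lemma 1 with $K=\kappa$. Take $D=d_0+\varepsilon$ and standard Gaussian noise. All mean rewards lie in $[0,\varepsilon]$, and the best is at least $\varepsilon/2$.

Let $Z$ be the fraction of tasks with $d(f^t)<D$, and put $p=1/(8M(N,\kappa))$. Let $\mathbb P_0$ be the law of the history when every reward is pure noise. Under $\mathbb P_0$ the decisions do not depend on the hidden path, so the average of $\mathbb E_0Z$ over paths is at most $p$.

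For each path, the chain rule bounds the Kullback–Leibler divergence from $\mathbb P_0$ to the true law by $\frac12\varepsilon^2T\,\mathbb E_0Z$. Averaging over paths with Pinsker's and Jensen's inequalities gives
$$\mathbb EZ\le p+\frac\varepsilon2\sqrt{Tp}\le\frac18+\frac1{2\sqrt8}<\frac13,$$
where we used $\varepsilon\le\kappa^{-2}$ and $Tp\le\kappa^4/8$. The average regret is at least $\varepsilon T(\frac12-\frac13)=\Omega(T/\kappa^2)$.

For fixed $N$, $M(N,K)=\Theta(K^N)$, so $\kappa=\Theta(T^{1/(N+4)})$. For $N=\lceil\log_2T\rceil$, the bound $M(N,N)\ge2^N$ gives $\kappa\le N$. If $K$ is at most a small enough constant times $N$, then $M(N,K)\le(e(1+N/K))^K\le\sqrt T$. Hence $\kappa=\Theta(\log T)$.

**Part (c).** Apply Lemma 1 with the least $K\ge1$ such that $M(N,K)\ge T$, so $K=O(T^{1/N})$. Again take $D=d_0+\varepsilon$. Until it chooses an assignment with $d(f)<D$, the learner sees only zeros. By a union bound along the all-zero history, it ever does so with probability at most $1/8$. Its regret is at least $\varepsilon T(\frac12-\frac18)$.

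**Upper bound in (b).** Let each policy merge the current DNN as in Theorem 1(a) and then apply a rule from $\Pi(N)$ to the merged DNN. By Lemma 2, on each path some policy loses at most $2/K^2+4/T$ per task.

As its feature, give each policy the indicator vector of its assignment among the at most $M(N,K)$ that remain. Every reward function is linear in these features. Lemma 3 applies with $h=O(K^N)$ and $\Lambda=O(\log T)$. Taking $K=\lceil T^{1/(N+4)}\rceil$ gives the bound.

**Lower bound in (b).** Attack all paths but one in every round. Those paths give neither reward nor information, and mean rewards on the remaining path are non-negative. The lower bound in (a) therefore still applies.

For the other term we use Theorem 1 of [14]: for $2\le G\le T$, every $G$-armed bandit algorithm with unit switching costs has regret $\tilde\Omega(G^{1/3}T^{2/3})$ on some fixed losses $\ell^t(g)\in[0,1]$.

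Take one layer with $c_1=1$ and $s_0=s_1=0$, all $q_v=1$, $D=2$, and no noise. Under either reward, $r^t=a^t(g^t)$. Draw the $a^t(g)$ in advance as independent Bernoulli variables with means $1-\ell^t(g)$. A bandit player can simulate our learner by making these draws from the losses it observes. Since an expected maximum is at least the maximum of the expectations, the learner's average regret is at least the player's. It is therefore $\tilde\Omega(G^{1/3}T^{2/3})$ for some attack sequence. ∎

### Proof of Theorem 3

**Upper bounds.** As features, use $D$, the workloads of the nodes and the data loads of the links. Then $h_g=2N_g+2$ and $h\le4n$, where $n=N$ in part (a). With the rules $\Pi(J)$ on each path, Lemmas 2 and 3 give regret
$$O\Big(\sqrt{nJT\log T}+T/J^2+G^{1/3}T^{2/3}\sqrt{\log G}\Big).$$
Taking $J=\lceil(T/n)^{1/5}\rceil$ makes the first two terms $\tilde O(n^{2/5}T^{3/5})$. On one path, taking $J=N$ removes the second term and gives $\tilde O(N\sqrt T)$.

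**Lower bound in (a).** Use hidden fast nodes, $D=2$ and standard Gaussian noise, with
$$J=\Big\lfloor\min\Big\{\frac{N+1}4,\Big(\frac TN\Big)^{1/5}\Big\}\Big\rfloor,\qquad\delta=\min\Big\{\frac1{8J^2},\ \frac J4\sqrt{\frac mT}\Big\}.$$
Independently for each $j$, let $\omega_j=\varnothing$ with probability $1/2$, and otherwise let it be uniform on $U_j$. Let $\bar R$ be the regret averaged over $\omega$. Suppose for contradiction that $\bar R\le\delta T/8$.

*Step 1: concentrating work causes regret.* The learner could test a node faster by giving it many layers, so we first limit how often it can do this.

Suppose $f$ places $k_i$ layers in cluster $i$. Their indices $j$ are distinct integers, so $\sum(i-j)^2\ge k_i(k_i^2-1)/12$ over these layers. It follows that $k_i^2\le1+8\sum(i-j)^2$.

Let $W(v)$ be the workload that $f$ gives to node $v$. Summing over clusters and using (4),
$$\sum_vW(v)^2\le\sum_i\frac{k_i^2}{J^2}\le\frac1J+64J\,\big(d(f)-d^*\big).$$
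Writing $W^t$ for the workloads under $f^t$, we get

$$\mathbb E\sum_t\sum_vW^t(v)^2\le\frac TJ+64J\bar R\le\frac{2T}J.\tag{7}$$

*Step 2: the fast nodes stay hidden.* Let $\mathbb P_{j,v}$ be the law of the history given $\omega_j=v$. Changing $\omega_j$ from $\varnothing$ to $v$ changes the mean reward at time $t$ by $\delta W^t(v)$. Apply the chain rule with the other coordinates of $\omega$ fixed, and then use convexity of the divergence:
$$\mathrm{KL}(\mathbb P_{j,\varnothing}\,\|\,\mathbb P_{j,v})\le\frac{\delta^2}2\,\mathbb E_{j,\varnothing}\sum_tW^t(v)^2\le\delta^2\,\mathbb E\sum_tW^t(v)^2.$$
The last step uses $\Pr[\omega_j=\varnothing]=1/2$. By (7), the average divergence over the $Jm$ pairs $(j,v)$ with $v\in U_j$ is at most $2\delta^2T/(J^2m)\le1/8$.

Let $Z_{j,v}$ be the fraction of tasks with $f^t(j)=v$. The average of $\mathbb E_{j,\varnothing}Z_{j,v}$ over these pairs is at most $1/m\le1/4$. By Pinsker's and Jensen's inequalities, the average of $\mathbb E_{j,v}Z_{j,v}$ is at most $1/2$. Now (4) gives
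$$\bar R\ge\frac{\delta T}J\sum_j\frac1{2m}\sum_{v\in U_j}\big(1-\mathbb E_{j,v}Z_{j,v}\big)\ge\frac{\delta T}4,$$
a contradiction.

Hence $\bar R>\delta T/8$. Since $Jm\ge N/2$ and $J^5\le T/N$,
$$\bar R=\Omega\big(\sqrt{JNT}\big)=\Omega\big(\min\{N\sqrt T,\ N^{2/5}T^{3/5}\}\big).$$

**Lower bound in (b).** The term $\tilde\Omega(G^{1/3}T^{2/3})$ was established for both rewards in the proof of Theorem 2(b). If $T\ge n^6$, then $n^{2/5}T^{3/5}\le T^{2/3}$ and nothing more is needed.

Otherwise, give one path $n-G+1\ge\max\{3,n/2\}$ hops. Give every other path one hop and attack it in every round. Since $D=2$, mean rewards on the long path are non-negative, so the other paths cannot help. Part (a) then gives $\Omega(n^{2/5}T^{3/5})$. ∎
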